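# How much journal ranking must depend on the level of aggregation

Claude

*Autonomous unpublished manuscript*

> *Est modus in rebus, sunt certi denique fines.*
> ("There is a measure in things; there are, in short, fixed limits.")
> Horace, *Satires* I.1

**Abstract.** According to Csató's impossibility theorem, a self-consistent journal ranking cannot always preserve the order of the other journals when two journals are merged. We determine how far this invariance has to be relaxed. A scoring procedure has tolerance $\lambda$ if a merger never overturns a lead of at least $\lambda$ times the rating gap of the merged journals, so $\lambda=0$ is Csató's axiom. If the citations between the merged journals are deleted, as in his model, and the number of journals is unrestricted, then a self-consistent procedure with tolerance $\lambda$ exists if and only if $\lambda\ge1$. The least squares method attains this bound. If those citations are kept as self-citations, the condition becomes $\lambda>0$.

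***MSC* class:** 91A80, 91B14

***JEL* classification number:** C44, D71

## 1 Introduction

Whoever ranks journals must first decide what counts as one journal. Two series of a periodical may be pooled, and so may the journals of a neighbouring discipline. Such decisions should preferably have little effect on the journals that are not involved.

The axiomatic literature has examined several requirements of this kind. Palacios-Huerta and Volij (2004) use the splitting of journals into identical copies to characterise the invariant method, and Serrano (2004) obtains an impossibility by adding a property to theirs. The closest work to ours is Csató (2019a). It opposes *invariance to aggregation*, under which a merger of two journals preserves the order of the rest, to the *self-consistency* of Chebotarev and Shamis (1997). Csató (2019b) proves a related impossibility for changes in remote comparisons.

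These results do not measure the size of the conflict. Merging an excellent journal with a poor one may well disturb a close race elsewhere. One could still hope that a lead is safe once it reaches, say, half of the difference between the merged journals.

We show that no fraction below one suffices. The impossibility survives if invariance is demanded only for leads of at least $\lambda$ times the rating gap of the merged pair, for any $\lambda<1$. No continuity, linearity or normalisation of the ratings is assumed. We need only the convention that the name of a journal does not reveal whether it was created by a merger. At $\lambda=1$ the impossibility disappears, as the least squares method shows. Examples of bounded size cannot establish this threshold, because some $\lambda<1$ is feasible whenever the number of journals is bounded.

The threshold is caused by the deletion of the citations between the merged journals. If they become self-citations instead, every positive $\lambda$ is feasible, although $\lambda=0$ is not.

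Section 2 fixes the model and Section 3 presents the axioms. Section 4 determines both thresholds, and Section 5 discusses their meaning.

## 2 Journal ranking problems and mergers

We use the model of Csató (2019a). A *problem* $(N,C)$ consists of a finite set of journals $N$ and a nonnegative matrix $C=[c_{ij}]$, where $c_{ij}$ measures the citations received by $J_i$ from $J_j$. The number of *matches* between two journals is $m_{ij}=c_{ij}+c_{ji}$, and they are *competitors* if $m_{ij}>0$. Connectedness refers to this relation. The *degree* and the *score* of $J_i$ are
$$d_i=\sum_k m_{ik},\qquad s_i=\sum_k(c_{ik}-c_{ki})=2\sum_k c_{ik}-d_i .$$

A problem is called

- *balanced* if all degrees are equal;
- *loopless* if $c_{ii}=0$ for all $i$;
- *unweighted* if $m_{ij}\in\{0,1\}$ for all $i,j$;
- *integral* if every $m_{ij}$ is an integer;
- *extremal* if $c_{ij}\in\{0,m_{ij}/2,m_{ij}\}$ for all $i,j$.

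In an integral extremal problem, we regard each of the $m_{ij}$ matches of $J_i$ against $J_j$ as having the result $c_{ij}/m_{ij}$. It is a *loss*, a *tie* or a *win*.

A *scoring procedure* $f$ assigns a real rating $f_i(N,C)$ to each journal of each problem. We write $f_i$ or $f(J_i)$ if the problem is clear.

A *merger* replaces two journals $J_i,J_j$ by one journal $Z$ with
$$c'_{Zk}=c_{ik}+c_{jk},\qquad c'_{kZ}=c_{ki}+c_{kj}\qquad(k\ne i,j),$$
and leaves the citations among the other journals unchanged. Primes always refer to the merged problem. The citations between $J_i$ and $J_j$ can be treated in two ways:

- *deletion:* $c'_{ZZ}=c_{ii}+c_{jj}$;
- *retention:* $c'_{ZZ}=c_{ii}+c_{jj}+c_{ij}+c_{ji}$.

Deletion is Csató's rule, and it applies until Section 4.3. Setting $c'_{ZZ}=0$ in it would not affect any of our results.

Names carry no history: $Z$ may receive any name not used by the remaining journals. This convention is immaterial for procedures that do not depend on names.

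## 3 The axioms

### 3.1 Invariance to aggregation with a tolerance

**Axiom 1.** *Invariance to aggregation with tolerance $\lambda\ge0$* ($IA_\lambda$). For every problem and all distinct journals $J_i,J_j,J_k,J_\ell$, the merger of $J_i$ and $J_j$ satisfies
$$f_k-f_\ell\ \ge\ \lambda\,|f_i-f_j|\quad\Longrightarrow\quad f'_k\ge f'_\ell .$$

$IA_0$ is exactly the axiom of Csató (2019a), and the requirement weakens as $\lambda$ grows. It is unaffected by a change of origin or unit, even one that varies from problem to problem.

Applying the implication in both directions gives the following consequence of $IA_\lambda$, for any $\lambda$:

> **(T)** If two equally rated journals are merged, any two other equally rated journals remain equally rated.

### 3.2 Self-consistency

The second axiom asks that results at least as good, obtained against competitors at least as strong, lead to a rating at least as high.

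**Axiom 2.** *Self-consistency* ($SC$; Chebotarev and Shamis, 1997, in the form of Csató, 2019a). Let $C=\sum_pC^{(p)}$, where each $(N,C^{(p)})$ is unweighted. Suppose that for each $p$ there is a bijection $g_p$ from the competitors of $J_i$ in $C^{(p)}$ to those of $J_j$ such that
$$c^{(p)}_{ik}\ge c^{(p)}_{j\,g_p(k)}\qquad\text{and}\qquad f_k(N,C)\ge f_{g_p(k)}(N,C)$$
for every $k$ in its domain. Then $f_i(N,C)\ge f_j(N,C)$, with strict inequality if any of the displayed inequalities is strict.

Our impossibility proofs need only a special case.

**Definition 3.1.** Consider an integral extremal problem and distinct journals $J_i,J_j$ with $c_{ii}=c_{jj}=0$ and $c_{ij}=c_{ji}$. We say that $J_i$ *covers* $J_j$ if their matches against third journals can be paired off so that, in each pair, $J_i$ has a result at least as good against a competitor rated at least as high. It *strictly covers* $J_j$ if, in addition, the result is better or the competitor is rated higher in some pair.

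**Lemma 3.1.** *Let $f$ be self-consistent. If $J_i$ covers $J_j$, then $f_i\ge f_j$. If $J_i$ strictly covers $J_j$, then $f_i>f_j$.*

*Proof.* There is nothing to prove if $f_i>f_j$, so let $f_i\le f_j$. Make each pair of matches an unweighted problem of its own, and do the same with each remaining single match. For a match between $J_i$ and $J_j$, map the competitor $J_j$ to the competitor $J_i$. This is admissible because the match is tied and $f_j\ge f_i$. Both claims now follow from $SC$. ∎

Our possibility proofs use the equations
$$d_kf_k=s_k+\theta\sum_\ell m_{k\ell}f_\ell\qquad(J_k\in N),\tag{1}$$
where $0<\theta\le1$, and $f_k=0$ if $d_k=0$.

For $\theta=1$ they define the *least squares* ratings $q$, which are unique up to a constant on each connected component (see Csató, 2015). We choose the constants so that the largest rating in each component is zero. For $\theta<1$ the solution is unique by the contraction principle. It is a damped form of the recursive Buchholz method (González-Díaz et al., 2014).

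The next fact is standard (cf. Chebotarev and Shamis, 1998).

**Lemma 3.2.** *These procedures are self-consistent.*

*Proof.* Summing over the bijections in Axiom 2 gives $d_i=d_j$, $s_i\ge s_j$ and $\sum_\ell m_{i\ell}f_\ell\ge\sum_\ell m_{j\ell}f_\ell$. In the strict case one of the last two inequalities is strict. If $d_i>0$, apply (1). Otherwise both ratings are zero and the strict case cannot occur. ∎

## 4 The exact limits of the incompatibility

### 4.1 No tolerance below one is feasible

Self-consistency directly compares only journals of equal degree. It does not force a journal with only tied matches to be rated within the range of its competitors. We first build a device which, together with (T), does force this.

**Definition 4.1.** Let $R$ be a journal, called the *root*. Take seven new *left* journals and seven new *right* journals. Each left journal has one tied match with each right journal, all fourteen have one tied match with $R$, and they have no other matches. A journal obtained by merging $a$ left and $b$ right journals has *type* $(a,b)$. An *anchor at $R$* is obtained by merging the fourteen journals into the following six.

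| Type | $(4,1)$ | $(0,4)$ | $(2,0)$ | $(1,0)$ | $(0,1)$ | $(0,1)$ |
|---|---|---|---|---|---|---|
| Matches with $R$ | 5 | 4 | 2 | 1 | 1 | 1 |
| Degree | 32 | 32 | 16 | 8 | 8 | 8 |

A journal of type $(a,b)$ has degree $8(a+b)-2ab$, since its internal matches are deleted. This is why the first two journals have equal degrees although they meet the root a different number of times.

**Lemma 4.1.** *Let $f$ satisfy $SC$ and (T). In a loopless, integral and extremal problem, every journal of an anchor has the rating of its root.*

*Proof.* Replace the anchor by its fourteen original journals, leaving the rest of the problem unchanged.

*a)* Two journals on the same side cover each other, so they are equally rated. Take a left journal $X$ and a right journal $Y$, say with $f(X)\le f(Y)$. Apart from their mutual match and their matches with $R$, journal $X$ has six ties against journals rated $f(Y)$, and $Y$ has six ties against journals rated $f(X)$. Hence $X$ covers $Y$, and all fourteen ratings are equal.

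*b)* Rebuild the anchor by eight mergers that involve neither $X$ nor $Y$ and that create, in turn, the types
$$(2,0),\ (3,0),\ (4,0),\ (4,1);\qquad(0,2),\ (0,3),\ (0,4);\qquad(2,0).$$
We claim that all journals of the partly built anchor are equally rated after each step.

Suppose this holds before the step that creates a journal $W$ of type $(a,b)$. By (T), its journals other than $W$ share a rating $\gamma$ afterwards. Apart from their mutual match and their matches with $R$:

- $X$ has $b$ ties against $W$ and $6-b$ ties against journals rated $\gamma$;
- $Y$ has $a$ ties against $W$ and $6-a$ ties against journals rated $\gamma$.

Every type in the list has $a\ne b$. If $f(W)\neq\gamma$, one of $X$ and $Y$ therefore strictly covers the other, although both are rated $\gamma$. This contradiction proves the claim.

*c)* We are now back in the given problem, and the six journals of the anchor share a rating $\gamma$. Those of types $(4,1)$ and $(0,4)$ have 16 mutual ties. The first also has 5 ties against $R$ and 11 against journals rated $\gamma$. For the second these numbers are 4 and 12. If $f(R)\ne\gamma$, one of them strictly covers the other, which is impossible. ∎

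**Example 4.1.** Let $r\ge1$ be an integer. The *frame* consists of two paths with common ends,
$$P=A_0,\ A_1,\dots,A_{2r+1},\ A_{2r+2}=Q,$$
$$P=B_0,\ B_1,\dots,B_{2r+1},\ B_{2r+2}=Q.$$
Consecutive journals on a path have one tied match. In addition, $P$ has 16 wins against $Q$. An anchor is attached to each of the $4r+4$ frame journals, which gives $28r+28$ journals in total.

An anchor adds 14 to the degree of its root. Thus $P$ and $Q$ have degree 32, and the other frame journals have degree 16. If $A_t$ and $B_u$ are merged, where $1\le t,u\le2r+1$, the new frame journal $Z$ has degree 32 and carries two anchors. It takes the place of $A_t$ on the first path and of $B_u$ on the second.

**Lemma 4.2.** *Let $f$ satisfy $SC$ and (T). In Example 4.1, the ratings strictly decrease along both paths from $P$ to $Q$. The same holds after any one merger of $A_t$ and $B_u$ with $1\le t,u\le 2r+1$.*

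*Proof.* In each of these problems, every frame journal $V$ has an anchor containing a journal $W$ of the same degree as $V$. By Lemma 4.1, $f(W)=f(V)$, and all matches of $W$ are ties against journals rated $f(V)$. Neither of the two can strictly cover the other. This has two consequences.

(i) If $V\ne P$ and no competitor of $V$ is rated above $V$, then $W$ covers $V$. Hence $V$ has no loss, and all its competitors are rated $f(V)$.

(ii) If $V\ne Q$ and no competitor of $V$ is rated below $V$, then $V$ covers $W$. Hence $V$ has no win, and all its competitors are rated $f(V)$.

By Lemma 4.1, the largest rating is attained in the frame. Suppose that it is attained at a frame journal other than $P$. By (i) it spreads to $Q$ along a frame path avoiding $P$. Then (i) says that $Q$ has no loss, which is false. So $P$ is the unique highest frame journal. In the same way, (ii) shows that $Q$ is the unique lowest. In particular, $Z$ is rated strictly between them if it is present.

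A frame journal $V$ other than $P,Q,Z$ has two competitors in the frame, and its other competitors are rated $f(V)$. By (i) and (ii), either both frame competitors are rated $f(V)$, or one is above $V$ and the other below. Successive rating differences therefore have a constant sign along each path, if there is no merger, and along each of the four segments cut out by $Z$ otherwise. The ratings of the endpoints show that all these sequences strictly decrease. ∎

**Theorem 4.1.** *Let $r\ge1$ be an integer, and let mergers follow the deletion rule. Suppose that $f$ satisfies $SC$ and $IA_\lambda$ on the connected, loopless, integral and extremal problems with at most $28r+36$ journals and all degrees at most 32. Then*
$$\lambda>2^{-1/r}.$$
*Consequently, if the number of journals is unrestricted, no self-consistent procedure satisfies $IA_\lambda$ for any $\lambda<1$.*

*Proof.* We use Example 4.1 and its mergers of $A_t$ and $B_u$. The proof of Lemma 4.1 expands one anchor at a time, which adds at most eight journals. Hence all problems involved belong to the stated domain.

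Write $\alpha_t=f(A_t)$ and $\beta_u=f(B_u)$ in the unmerged problem. Fix $1\le t,u\le 2r+1$, and choose journals $A_t^*$ and $B_u^*$ from the anchors at $A_t$ and $B_u$. By Lemma 4.1 their ratings are $\alpha_t$ and $\beta_u$. After the merger of $A_t$ and $B_u$, Lemmas 4.1 and 4.2 give
$$f'(A_{t+1})<f'(B_u^*)=f'(Z)=f'(A_t^*)<f'(B_{u-1}).$$
None of $A_{t+1},B_u^*,A_t^*,B_{u-1}$ takes part in the merger. The premise of $IA_\lambda$ must therefore fail for the pairs $(A_{t+1},B_u^*)$ and $(A_t^*,B_{u-1})$:
$$\alpha_{t+1}-\beta_u<\lambda\,|\alpha_t-\beta_u|,\tag{2}$$
$$\alpha_t-\beta_{u-1}<\lambda\,|\alpha_t-\beta_u|.\tag{3}$$

The same reasoning applies with the two paths exchanged, so we may assume $\alpha_{r+1}\ge\beta_{r+1}$. By Lemma 4.2, $\alpha_t\ge\beta_u$ whenever $t\le r+1\le u$, and $\Delta=\alpha_1-\beta_{2r+1}$ is positive.

Apply (2) with $u=2r+1$ and $t=1,\dots,r$. Apply (3) with $t=1$ and $u=2r+1,\dots,r+2$. This yields
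$$\alpha_{r+1}-\beta_{2r+1}<\lambda^r\Delta,\qquad\alpha_1-\beta_{r+1}<\lambda^r\Delta .$$
Adding the two inequalities, we obtain
$$\Delta\le\Delta+(\alpha_{r+1}-\beta_{r+1})<2\lambda^r\Delta .$$
Thus $\lambda^r>1/2$. The last claim follows by letting $r\to\infty$. ∎

### 4.2 Tolerance one is feasible

The matching upper bound holds for any number of simultaneous mergers. Its proof adapts the maximum principle for electrical networks (Doyle and Snell, 1984), where a merger corresponds to a short circuit. From now on, each original journal inherits the new rating of the journal into which it is merged.

**Theorem 4.2.** *Let $\mathcal G$ be a partition of the journals of any problem, and merge each group of $\mathcal G$ into one journal. The least squares ratings satisfy*
$$\bigl|(q'_k-q'_\ell)-(q_k-q_\ell)\bigr|\le\sum_{G\in\mathcal G}\Bigl(\max_Gq-\min_Gq\Bigr)\tag{4}$$
*for all $J_k,J_\ell\in N$. In particular, the least squares method satisfies $IA_1$. Under deletion, with an unrestricted number of journals, $SC$ and $IA_\lambda$ are therefore compatible if and only if $\lambda\ge1$.*

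*Proof.* Put $\delta=q'-q$. For $\theta=1$, equation (1) reads $\sum_\ell m_{k\ell}(q_k-q_\ell)=s_k$. The score of a merged group is the sum of the scores of its members. Subtracting their old equations from the new equation of the group gives
$$\sum_{k\in G}\sum_\ell m_{k\ell}(\delta_k-\delta_\ell)=0\qquad(G\in\mathcal G).\tag{5}$$
Since $q'$ is constant on $G$, the interval $I_G=[\min_G\delta,\max_G\delta]$ has length $\max_Gq-\min_Gq$.

Let $K\subseteq N$ be the union of the groups in one connected component of the merged problem. Suppose that some $\tau$ with $\min_K\delta<\tau<\max_K\delta$ belongs to no $I_G$. Then $U=\{k\in K:\delta_k>\tau\}$ is a nonempty proper subset of $K$ and a union of groups. Sum (5) over these groups. The terms inside $U$ cancel, leaving
$$\sum_{k\in U}\ \sum_{\ell\in K\setminus U}m_{k\ell}(\delta_k-\delta_\ell)=0 .$$
All terms are nonnegative, and one is positive by connectedness. This contradiction shows that the intervals $I_G$ cover $[\min_K\delta,\max_K\delta]$.

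The latter interval contains zero, because $\max_Kq=\max_Kq'=0$. Taking the union over all $K$, we see that the intervals $I_G$ cover $[\min_N\delta,\max_N\delta]$. This proves (4).

For a single merger the right-hand side of (4) is $|q_i-q_j|$, which gives $IA_1$. Lemma 3.2 and Theorem 4.1 complete the proof. ∎

**Remark 4.1.** Merge two journals whose least squares ratings are closest. By (4), $q_k\ge q_\ell$ implies $q'_k\ge q'_\ell$ for all journals. Repeating this step gives, for every problem, a complete hierarchy of aggregation levels along which the least squares ranking may gain ties but is never reversed. So the impossibility cannot be strengthened to a problem in which every merger violates $IA_0$.

**Remark 4.2.** For irreducible citation matrices, (4) also holds for the Bradley–Terry log-abilities $\mu$, which Stigler (1994) applied to journals. They solve $\sum_\ell m_{k\ell}\psi(\mu_k-\mu_\ell)=s_k$ with $\psi(x)=\tanh(x/2)$. In (5), replace $\delta_k-\delta_\ell$ by $\psi(\mu'_k-\mu'_\ell)-\psi(\mu_k-\mu_\ell)$, where now $\delta=\mu'-\mu$. This expression is antisymmetric and has the sign of $\delta_k-\delta_\ell$, and the covering argument uses nothing else.

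The growing size of Example 4.1 is unavoidable.

**Proposition 4.1.** *For every $n$ there is a $\lambda<1$ such that $SC$ and $IA_\lambda$ are compatible on the problems with at most $n$ journals.*

*Proof.* Call two non-increasing vectors of the same length equivalent if each expression $(v_k-v_\ell)-(v_i-v_j)$ has the same sign in both. There are finitely many classes of vectors of length at most $n$. Fix a representative of each, and define $f$ by replacing the sorted least squares ratings by their representative. Taking $i=j$ shows that $f$ and $q$ induce the same ranking, so $f$ is self-consistent.

Choose $\lambda\in(0,1)$ larger than every ratio $|v_k-v_\ell|/|v_i-v_j|$ that occurs in a representative and is below one. Then $f_k-f_\ell\ge\lambda|f_i-f_j|$ implies $f_k-f_\ell\ge|f_i-f_j|$. By equivalence, $q_k-q_\ell\ge|q_i-q_j|$. Theorem 4.2 gives $q'_k\ge q'_\ell$, and hence $f'_k\ge f'_\ell$. ∎

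### 4.3 The role of self-citations

Under retention, the first two journals of an anchor would have degrees 40 and 32, so step *c)* of Lemma 4.1 fails. The threshold itself changes as well.

**Example 4.2.** Take six journals with one tied match in each of the pairs
$$J_1J_2,\quad J_1J_3,\quad J_2J_4,\quad J_2J_5,\quad J_1J_6,\quad J_3J_5,\quad J_4J_6 .$$
In addition, $J_3$ has one win against $J_4$, and $J_5$ has one win against $J_6$. This problem is balanced, unweighted, loopless and extremal. It contains two oppositely oriented copies of the four-journal example of Csató (2019a).

**Theorem 4.3.** *Under retention, with an unrestricted number of journals, $SC$ and $IA_\lambda$ are compatible if and only if $\lambda>0$.*

*Proof.* Let $f$ be self-consistent, and merge $J_5$ and $J_6$ in Example 4.2. Each of $J_1,\dots,J_4$ has exactly one tie against the new journal, so Csató's argument applies to them. Namely, $J_1$ strictly covers $J_4$, and $J_3$ strictly covers $J_2$. If $f'_1\le f'_2$, then $f'_3>f'_4$, so $J_1$ strictly covers $J_2$, a contradiction. Hence $f'_1>f'_2$.

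The permutation $(1\,2)(3\,5)(4\,6)$ preserves the example. By the same argument, merging $J_3$ and $J_4$ instead puts $J_2$ strictly above $J_1$. Whatever their original order, one of the two mergers violates $IA_0$.

Now let $\lambda>0$, and define $f$ by (1) with $\theta=\lambda/(1+\lambda)$. It is self-consistent by Lemma 3.2. Merge $J_i$ and $J_j$, and put $\delta=f'-f$. Under retention, $d'_Z=d_i+d_j$ and $m'_{ZZ}=m_{ii}+2m_{ij}+m_{jj}$. Subtracting the old equations from the new ones gives
$$d_k\delta_k=\theta\sum_\ell m_{k\ell}\delta_\ell\qquad(k\ne i,j),$$
$$d_i\delta_i+d_j\delta_j=\theta\sum_\ell(m_{i\ell}+m_{j\ell})\delta_\ell .$$

Let $I$ be the smallest interval containing zero and all $\delta_k$, and let $w$ be its length. By the first equation, $\delta_k\in\theta I$ for $k\ne i,j$. By the second, the segment between $\delta_i$ and $\delta_j$ meets $\theta I$. These statements also hold if $d_k=0$ or $d_i=d_j=0$, since the corresponding values of $\delta$ are then zero.

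The union of $\theta I$ and this segment is thus an interval containing $I$. The segment has length $|f_i-f_j|$, so $w\le\theta w+|f_i-f_j|$. For $k,\ell\notin\{i,j\}$ we conclude that
$$|\delta_k-\delta_\ell|\le\theta w\le\frac{\theta}{1-\theta}\,|f_i-f_j|=\lambda\,|f_i-f_j|,$$
which implies $IA_\lambda$. ∎

**Remark 4.3.** In the example of Csató (2019a), the merger turns a strict preference into a tie. This is a violation if strict preferences must be preserved, but the weak inequality in $IA_0$ permits it. The first part of the proof above is also valid under deletion. It establishes his theorem for the axiom exactly as stated, starting from a balanced, unweighted, loopless and extremal problem.

## 5 Conclusions

We have located the point at which invariance to aggregation becomes compatible with self-consistency. If the citations between merged journals are deleted, a self-consistent procedure can protect every lead that is at least as large as the rating gap of the merged pair. No fixed smaller fraction of that gap works for all numbers of journals. The least squares method is optimal in this sense.

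Two suggestions for empirical work follow. With least squares ratings, inequality (4) certifies in advance that sufficiently large leads survive a proposed aggregation. If a uniformly smaller tolerance is needed, it can be obtained by keeping the internal citations as self-citations and damping the influence of the competitors.

Our lower bound is a worst-case statement. It uses repeated matches and, through (T), the preservation of ties, and we do not know whether it holds on unweighted problems. For at most $n$ journals, Theorem 4.1 and Proposition 4.1 show that the infimum of the feasible tolerances under deletion is below one but at least $1-O(1/n)$. Its exact rate of convergence remains open.
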